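\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal Investment with Wealth-Dependent Switching Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
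\maketitle

\begin{abstract}
The chance of a life event that changes an investor's risk aversion may depend on how wealthy she is. We study utility maximization from terminal wealth in a Black--Scholes market when preferences switch among finitely many concave utilities, at rates that depend on time and on current wealth. The problem is then no longer concave. The nonzero rates are assumed to be bounded above and away from zero, locally $1/4$-H\"older in time, and locally $\omega$-continuous in wealth, where $\omega$ is concave and $\omega(r)/\sqrt r$ is nondecreasing. Suppose that $\omega$ satisfies Osgood's condition $\int_0^1dr/\omega(r)=\infty$. Under growth, Inada, and non-satiation conditions, which hold for isoelastic utilities with arbitrary risk aversions, we prove that the value function is a strictly concave classical solution to the Hamilton--Jacobi--Bellman (HJB) system and that Merton's feedback formula gives the unique optimal strategy. This extends a theorem of Huang, Ignat, Pirvu, and Vafadar on a single switch, at a constant rate, between two risk aversions below one. Osgood's condition is exact: for every $\omega$ as above that violates it, there is a one-switch model with power utilities whose value function has a kink.
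\end{abstract}

\section{Introduction}\label{sec:intro}
Attitudes to risk respond to life events such as illness and bereavement (Decker and Schmitz \cite{DS16}; Kettlewell \cite{K19}). Exposure to such events, in turn, varies with economic status; mortality is a well-documented example (Chetty et al.\ \cite{C16}). If exposure depends on wealth, then an investor's trading affects both her terminal wealth and the preferences with which she will judge it.

Huang, Ignat, Pirvu, and Vafadar \cite{HIPV} study the case without this feedback. In their Black--Scholes model, one event arrives at an independent exponential time and changes the utility from $x^{p_1}/p_1$ to $x^{p_2}/p_2$, where $0<p_2<p_1<1$. Their main theorem \cite[Theorem 4.3]{HIPV} identifies the value function with a classical solution to the Hamilton--Jacobi--Bellman (HJB) equation and gives an optimal strategy in feedback form.

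This paper extends that theorem to {\it wealth-dependent} switching and finds how regular the dependence has to be. We allow finitely many preference states and repeated switches in any direction. The utilities are concave and strictly increasing, obey a growth bound and an Inada condition at zero, and need not be smooth. Each nonzero switching rate is bounded above and away from zero, and is locally $1/4$-H\"older in time. In wealth it has a local modulus of continuity $\omega$, taken concave with $\omega(r)/\sqrt r$ nondecreasing. No monotonicity or convexity of the rates is required. The decisive condition is Osgood's:
\begin{equation}\label{osgood}
\int_0^1\frac{dr}{\omega(r)}=\infty .
\end{equation}
Under \eqref{osgood}, the value function is concave in wealth. If moreover the investor is never satiated, it is a strictly concave classical solution to the HJB system, and Merton's feedback formula defines the unique optimal strategy (Theorem~\ref{thm:main}). This covers, for instance, Lipschitz rates together with any combination of power and logarithmic utilities. Conversely, if \eqref{osgood} fails, the constant rate in \cite{HIPV} can be replaced by a rate with modulus $\omega$ for which the value function is not even differentiable (Theorem~\ref{thm:sharp}). Thus the modulus $r\log(1/r)$ is always sufficient, while $r\log^2(1/r)$ is not, and no H\"older exponent below one is.

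The first difficulty is the loss of concavity. Even for an investor who never trades, expected utility need not be concave or increasing in initial wealth. The Fenchel--Legendre transform still leads formally to a semilinear equation, but its nonlinearity is no longer concave. The dual consumption problem, from which \cite{HIPV} obtains convexity, is therefore unavailable. We use a splitting scheme that alternates a switching step with a trading step. The trading step restores concavity, and we show that the limit solves the dual equation (Theorem~\ref{thm:limit}).

To return to a smooth primal function, we need the dual function $w$ to satisfy $w_{yy}>0$ everywhere. This is a constant rank property in the sense of Caffarelli and Friedman \cite{CF85} and Bian and Guan \cite{BG09}, whose arguments differentiate the equation twice. Our nonlinearity need not even be Lipschitz. We instead average $y^2w_{yy}$ against a polynomial kernel, which is a version of the classical method of spherical means. The averages satisfy a closed differential inequality, and under \eqref{osgood} a single barrier proves their positivity down to radius zero (Theorem~\ref{thm:positive}).

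It remains to show that the feedback strategy never ruins the investor. We compare her wealth $X$ with $X+\delta$. Such shifts are a familiar device in verification (see, e.g., Jane\v cek and S\^irbu \cite{JS12}). Here the shift also alters the switching rates, at a cost of order $\omega(\delta)$, and the Inada condition outweighs this cost (Proposition~\ref{prop:closed}).

Let us describe the other closest work. Bian, Miao, and Zheng \cite{BMZ11} obtain smooth value functions for nonsmooth utilities through the dual equation, and our trading step is their construction. Federico, Gassiat, and Gozzi \cite{FGG15} treat the semilinear dual equation that arises from a smooth, concave, nondecreasing running utility of wealth. Their setting includes the pre-event problem of \cite{HIPV}, but not wealth-dependent rates. Dehm, Nguyen, and Stadje \cite{DNS} use a backward recursion related to our scheme for a non-concave utility and a discrete, independent random horizon. Li, Wu, and Zhou \cite{LWZ22} study risk aversion that changes with an exogenous regime. In Busch \cite{B11}, the switching rates of a market depend on the strategy of a large investor, rather than on her level of wealth. On the analytic side, Osgood-type conditions are known to govern interfaces in diffusion--advection equations (Gilding \cite{G88}) and Harnack inequalities with gradient terms (Julin \cite{J15}). Our counterexample uses the extinction effect of sublinear gradient absorption, for which see Benachour, Lauren\c cot, and Schmitt \cite{BLS02}.

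Section~\ref{sec:model} sets up the model and its equations. Section~\ref{sec:dual} introduces the scheme and proves the positivity of $w_{yy}$. Section~\ref{sec:main} contains the main theorem and its converse. Appendix~\ref{sec:app} carries out the analysis of the scheme.

\section{The Model}\label{sec:model}
Fix a horizon $T>0$, a set of preference states $\cI=\{1,\dots,d\}$, and a constant $\Lambda\ge1$. A filtered probability space $(\Omega,\cF,\{\cF_t\},\P)$ satisfying the usual conditions carries an $\{\cF_t\}$-Brownian motion $W$ and an independent $\{\cF_t\}$-Poisson random measure $\cN$ on $[0,T]\times\cI\times[0,\Lambda]$. The intensity of $\cN$ is the product of Lebesgue, counting, and Lebesgue measure. The interest rate is zero, and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$ with constants $\mu,\sigma>0$. We write
\[
\xi:=\frac{\mu^2}{2\sigma^2},\qquad Z_s:=\exp\Big(-\frac\mu\sigma W_s-\xi s\Big),\qquad \beta_\ell:=\frac{\xi\ell}{1-\ell}\quad\hbox{for }\ell\in(0,1).
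\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{definition}
For $t\in[0,T]$, the set $\cA(t)$ of {\em admissible strategies} consists of the progressively measurable processes $\zeta$ with $\int_t^T\zeta_s^2\,ds<\infty$ a.s. The wealth generated by $\zeta$ from $x>0$ is the positive solution to
\begin{equation}\label{wealth}
dX_s=X_s\zeta_s(\mu\,ds+\sigma\,dW_s),\qquad X_t=x.
\end{equation}
\end{definition}

By It\^o's formula, $ZX$ is a supermartingale. So is $e^{-\beta_\ell s}X_s^\ell$ for every $\ell\in(0,1)$, because $\ell\mu z-\frac12\ell(1-\ell)\sigma^2z^2\le\beta_\ell$ for all $z\in\R$; this is the computation in \cite[Proposition 4.2]{HIPV}. The maximal inequality, applied with an exponent in $(\ell,1)$, gives
\begin{equation}\label{moment}
\E\Big[\sup_{t\le s\le T}X_s^\ell\Big]\le C_\ell\,x^\ell\qquad\forall \zeta\in\cA(t),\ \ell\in(0,1).
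\end{equation}

\begin{definition}\label{def:modulus}
A {\em modulus} is a concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that $\omega(r)/\sqrt r$ is positive and nondecreasing on $(0,\infty)$.
\end{definition}

A modulus is continuous, increasing, and subadditive. The ratio $\omega(r)/r$ is nonincreasing, so $r\le C\omega(r)$ on bounded sets, and
\begin{equation}\label{scaling}
\omega(ar)\le\max\{a,\sqrt a\}\,\omega(r)\qquad\forall a,r\ge0.
\end{equation}
Examples are $r^\alpha$ with $\frac12\le\alpha\le1$, and $r\log^\gamma(1/r)$ with $\gamma>0$, taken near zero and continued along a tangent line. They satisfy \eqref{osgood} exactly when $\alpha=1$ and $\gamma\le1$, respectively.

\begin{assumption}\label{ass}
There is a modulus $\omega$ such that the following hold.
\begin{itemize}
\item[(i)] For $i\ne j$, the rate $\lambda_{ij}:[0,T]\times[0,\infty)\to[0,\infty)$ either vanishes identically or takes values in $[1/\Lambda,\Lambda]$. For every $R>0$ there is $C_R$ with
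\[
|\lambda_{ij}(t,x)-\lambda_{ij}(t',x')|\le C_R\big(|t-t'|^{1/4}+\omega(|x-x'|)\big)\qquad\forall t,t'\in[0,T],\ x,x'\in[0,R].
\]
\item[(ii)] Each utility $U(\cdot,i):(0,\infty)\to\R$ is concave and strictly increasing, and $U(x,i)\le C(1+x^p)$ for some $p\in(0,1)$.
\item[(iii)] For each $i$, $\ \limsup_{x\downarrow0}\big(U(x,i)-U(0+,i)\big)/\omega(x)=\infty$.
\end{itemize}
\end{assumption}

Condition (iii) is automatic if $U(0+,i)=-\infty$. For $\omega(r)=r$, it is the usual Inada condition at zero. We set $\lambda_{ii}:=-\sum_{j\ne i}\lambda_{ij}$ and $Q:=[\lambda_{ij}]$.

Given $\zeta\in\cA(t)$ and its wealth $X$, the right-continuous state process $\epsilon$ starts from $\epsilon_t=i$. At an atom $(s,j,a)$ of $\cN$ with $s>t$, it moves to $j$ if $j\ne\epsilon_{s-}$ and $a<\lambda_{\epsilon_{s-}j}(s,X_s)$. Otherwise it does not move. Thus $\epsilon$ switches from $i$ to $j$ at rate $\lambda_{ij}(s,X_s)$. The value function is
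\begin{equation}\label{v}
v(t,x,i):=\sup_{\zeta\in\cA(t)}\E^{t,x,i}\big[U(X_T,\epsilon_T)\big].
\end{equation}
It is finite, by \eqref{moment} and the choice $\zeta=0$. We say that {\em non-satiation} holds if
\begin{equation}\label{NS}
v(t,x,i)<\sup_{x'>0}v(t,x',i)\qquad\forall (t,x,i)\in[0,T)\times(0,\infty)\times\cI .
\end{equation}
This is clearly necessary for $v_x>0$.

Let $P(t,x)$ be the transition matrix, from time $t$ to time $T$, of the Markov chain with generator $Q(\cdot,x)$, where $x\ge0$ is frozen. Call $j$ {\em accessible} from $i$ if $j=i$ or a path of nonzero rates leads from $i$ to $j$. By Assumption~\ref{ass}(i), for each $t<T$ the function $P_{ij}(t,\cdot)$ is bounded away from zero if $j$ is accessible from $i$, and it vanishes otherwise.

\begin{lemma}\label{lem:NS}
Under Assumption~\ref{ass}(i)--(ii), \eqref{NS} holds if the finite ones among the limits $U(\infty,j)$, $j\in\cI$, coincide. It also holds if $Q$ does not depend on $x$.
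\end{lemma}

\begin{proof}
Fix $(t,x,i)$ with $t<T$. By \eqref{moment}, there is $R$ such that $\P(X_T\le R)\ge\frac12$ for all $\zeta\in\cA(t)$. Taking $\zeta=0$ gives $v(t,x',i)\ge\sum_jP_{ij}(t,x')U(x',j)$. If $U(\infty,j)=\infty$ for an accessible $j$, this lower bound tends to infinity with $x'$. If all accessible $j$ have the same finite limit $L$, the lower bound tends to $L$, whereas
\[
v(t,x,i)\le L-\tfrac12\min_{j\ \mathrm{accessible}}\big(L-U(R,j)\big)<L.
\]
Finally, suppose that $Q$ does not depend on $x$. Then $X+1$ is an admissible wealth process with the same state process as $X$. By concavity, $v(t,x+1,i)\ge v(t,x,i)+\frac12\min_j(U(R+1,j)-U(R,j))$.
\end{proof}

\begin{remark}\label{rem:CRRA}
Suppose that Assumption~\ref{ass}(i) and \eqref{osgood} hold, and that each $U(x,i)$ is either $\log x$ or $x^{p_i}/p_i$ with $0\ne p_i<1$. Then (ii) is clear. So is (iii), because $x^{p_i}\le C\omega(x)$ near zero would contradict \eqref{osgood}. All finite limits $U(\infty,j)$ equal zero, so \eqref{NS} holds as well. The model of \cite{HIPV} is the case $d=2$, $\lambda_{12}\equiv\lambda$, $\lambda_{21}\equiv0$, and $0<p_2<p_1<1$.
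\end{remark}

\subsection{The Hamilton--Jacobi--Bellman Equations}
For a function $u(t,x,i)$, write
\[
Qu(t,x,i):=\sum_{j\ne i}\lambda_{ij}(t,x)\big(u(t,x,j)-u(t,x,i)\big).
\]
The HJB system associated with \eqref{v} is
\begin{equation}\label{HJB}
u_t+\sup_{\pi\in\R}\Big[\mu\pi u_x+\frac12\sigma^2\pi^2u_{xx}\Big]+Qu=0,\qquad u(T,x,i)=U(x,i),
\end{equation}
where $\pi$ stands for the amount held in the stock. If $u_{xx}<0$, the supremum equals $-\xi u_x^2/u_{xx}$ and is attained only at
\begin{equation}\label{pi}
\pi^u(t,x,i):=-\frac{\mu\,u_x(t,x,i)}{\sigma^2u_{xx}(t,x,i)}.
\end{equation}

\subsection{The Dual Value Function}
For a function $g$ on $(0,\infty)$, let $g^*(y):=\sup_{x>0}\{g(x)-xy\}$, $y>0$. Fix $i\in\cI$ and set
\begin{equation}\label{wF}
w(t,\cdot):=u(t,\cdot,i)^*,\qquad F(t,x):=Qu(t,x,i).
\end{equation}
Formally, the $i$-th equation of \eqref{HJB} becomes
\begin{equation}\label{dual}
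w_t+\xi y^2w_{yy}+F(t,-w_y)=0\qquad\hbox{on }[0,T)\times(0,\infty).
\end{equation}
The function $F(t,\cdot)$ need not be concave or monotone, and in general it is no more regular than the rates.

\section{The Dual Problem}\label{sec:dual}
This section produces concave functions whose conjugates solve \eqref{dual}, and then shows that these conjugates have a strictly positive second derivative under \eqref{osgood}.

For a continuous $g:(0,\infty)\to\R$ with $g(x)\le C(1+x^p)$, and for $s>0$, define the trading step
\[
\cM_sg(x):=\inf_{y>0}\big\{\E[g^*(yZ_s)]+xy\big\}.
\]
Take $h\le1/(2d\Lambda)$ such that $T/h$ is an integer, and let $t_k:=kh$. Starting from $u^h(T,\cdot,\cdot):=U$, define $u^h=u^h[U,Q]$ backward in time by
\begin{equation}\label{scheme}
\begin{split}
g_k(x,i)&:=u^h(t_k,x,i)+h\,Qu^h(t_k,x,i),\\
u^h(t,\cdot,i)&:=\cM_{t_k-t}\,g_k(\cdot,i)\qquad\hbox{for } t\in[t_{k-1},t_k).
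\end{split}
\end{equation}

We will also vary $U$ and $Q$. Fix any $K>0$ with $U(x+1,i)\le K(1+x^p)$ for all $x$ and $i$. We write $(U^n,Q^n)\to(U,Q)$ if $U^n\to U$ pointwise, $Q^n\to Q$ uniformly, and each pair $(U^n,Q^n)$ satisfies Assumption~\ref{ass}(i)--(ii) for some modulus, with the same $\Lambda$ and with $U^n\le K(1+x^p)$.

\begin{definition}\label{def:limit}
A {\em limit solution} for $(U,Q)$ is a locally uniform limit on $[0,T]\times(0,\infty)\times\cI$ of functions $u^{h_n}[U^n,Q^n]$, where $h_n\to0$ and $(U^n,Q^n)\to(U,Q)$.
\end{definition}

By a diagonal argument, this notion is {\em stable}: if $(U^n,Q^n)\to(U,Q)$, then a locally uniform limit of limit solutions for $(U^n,Q^n)$ is a limit solution for $(U,Q)$.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{ass}(i)--(ii) hold.
\begin{itemize}
\item[(a)] Every limit solution $u$ is continuous, is concave and nondecreasing in $x$, and equals $U$ at $t=T$. Moreover,
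\begin{equation}\label{bounds}
\min_jU(x,j)\le u(t,x,i)\le K(1+e^{\beta_pT}x^p),
\end{equation}
and $t\mapsto u(t,x,i)+\int_0^tQu(s,x,i)\,ds$ is nonincreasing.
\item[(b)] There exists a limit solution $u$ such that
\begin{equation}\label{dominate}
\E^{t,x,i}[U(X_T,\epsilon_T)]\le\E^{t,x,i}[u(\tau,X_\tau,\epsilon_\tau)]
\end{equation}
for all $(t,x,i)$, all $\zeta\in\cA(t)$, and all $[t,T]$-valued stopping times $\tau$ with $\log X_\tau$ bounded. In particular, $v\le u$.
\item[(c)] For a limit solution $u$, set $\underline u(t,i):=\limsup_{(s,x)\to(t,0)}u(s,x,i)\in[-\infty,\infty)$. Then
\begin{equation}\label{boundary}
u(t,\delta,i)-\underline u(t,i)\ge c\big(U(\delta,i)-U(0+,i)\big)-C\omega(\delta)\qquad\forall t\in[0,T],\ \delta\in(0,1].
\end{equation}
\item[(d)] Let $u$ be a limit solution such that $u(t,\cdot,j)$ is strictly increasing and has infinite slope at zero, for all $t<T$ and $j\in\cI$. Then, for each $i$, the function $w$ in \eqref{wF} belongs to $C^{1+1/4,\,2+1/2}_{\rm loc}([0,T)\times(0,\infty))$, satisfies $w_y<0$, and solves \eqref{dual}.
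\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Positivity of $w_{yy}$}
Theorem~\ref{thm:limit} holds for every modulus. Osgood's condition enters through the next result.

\begin{theorem}\label{thm:positive}
Let $\omega$ be a modulus satisfying \eqref{osgood}. Let $F$ be continuous on $[0,T)\times(0,\infty)$, with $|F(t,x)-F(t,x')|\le C\omega(|x-x'|)$ on each compact rectangle. Suppose that $w\in C^{1,2}([0,T)\times(0,\infty))$ solves \eqref{dual} and that $w_y<0\le w_{yy}$. If $w(t_0,\cdot)$ is not affine, then $w_{yy}(t_0,y_0)>0$ for every $y_0>0$.
\end{theorem}

\begin{proof}
{\bf Step 1:} Change variables and average. For $0\le s<\xi(T-t_0)$ and $z\in\R$, put $t=t_0+s/\xi$ and $y=y_0e^{z-s}$. Define
\[
\widetilde w(s,z):=w(t,y),\qquad f(s,z):=F(t,-w_y(t,y))/\xi,\qquad q(s,z):=y^2w_{yy}(t,y)\ge0.
\]
Then
\begin{equation}\label{heat}
\widetilde w_s+\widetilde w_{zz}+f=0,\qquad q=\widetilde w_{zz}-\widetilde w_z .
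\end{equation}
With the kernel $k(\theta):=(1-\theta^2)^2$, set
\[
M(s,\rho):=\int_{-1}^1q(s,\rho\theta)k(\theta)\,d\theta,\qquad\rho\ge0.
\]
The function $M$ is continuous and nonnegative, and we have to show that $M(0,0)>0$. Since $w(t_0,\cdot)$ is not affine, there are $\rho_0,\eta>0$ and $s_0\in(0,\xi(T-t_0))$ such that
\begin{equation}\label{lateral}
M(s,\rho_0)\ge\eta\qquad\forall s\in[0,s_0].
\end{equation}
From now on, $s\le s_0$ and $|z|,\rho\le\rho_0$. The $z$-derivative of $w_y(t,y)$ is $q/y$. Hence, by \eqref{scaling},
\begin{equation}\label{osc}
|f(s,z)-f(s,0)|\le C\omega\Big(\Big|\int_0^zq(s,z')\,dz'\Big|\Big).
\end{equation}

{\bf Step 2:} Derive a closed inequality for $M$. Let $\Delta:=\partial_\rho^2+6\rho^{-1}\partial_\rho$, so that $\Delta\rho^n=n(n+5)\rho^{n-2}$. For $\rho>0$,
\[
M(s,\rho)=\int_{-\rho}^\rho q(s,z)\big(\rho^{-1}-2z^2\rho^{-3}+z^4\rho^{-5}\big)\,dz .
\]
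The kernel here and its first $\rho$-derivative vanish at $z=\pm\rho$. Thus $M$ is twice continuously differentiable in $\rho>0$, with
\begin{equation}\label{darboux}
\Delta M=\rho^{-2}\int_{-1}^1q(s,\rho\theta)k''(\theta)\,d\theta,\qquad
N:=5M+\rho M_\rho=4\int_{-1}^1q(s,\rho\theta)(1-\theta^2)\,d\theta\ge0 .
\end{equation}
Write $\cK\varphi:=\rho^{-2}\int_{-1}^1\varphi(s,\rho\theta)\big(k''(\theta)+\rho k'(\theta)\big)\,d\theta$. As $k$ and $k'$ vanish at $\pm1$, integration by parts gives $\cK1=0$, $\cK\widetilde w=M$, and $\cK\widetilde w_{zz}=\Delta M$. By \eqref{heat}, $M$ is therefore continuously differentiable in $s$ for $\rho>0$, and $M_s+\Delta M=-\cK f$. Next,
\[
\int_{-1}^1\Big|\int_0^{\rho\theta}q(s,z)\,dz\Big|\,d\theta=\rho\int_{-1}^1q(s,\rho\theta)(1-|\theta|)\,d\theta\le\rho N.
\]
Using $\cK1=0$, \eqref{osc}, and Jensen's inequality, we get $|\cK f|\le C\rho^{-2}\omega(\rho N)$. By \eqref{scaling}, there is a constant $C_1$ such that
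\begin{equation}\label{closed}
M_s+\Delta M\le C_1\rho^{-3/2}\,\omega(5M+\rho M_\rho)\qquad\hbox{on }[0,s_0]\times(0,\rho_0].
\end{equation}

{\bf Step 3:} Construct a barrier. Let $b(r):=\omega(r)/r$ and $\bar\omega(r):=\int_0^rb(a)\,da$. Since $b$ is nonincreasing and $\omega(a)\le\sqrt{a/r}\,\omega(r)$ for $a\le r$, we have $\omega\le\bar\omega\le2\omega$. Put
\[
A:=\frac{1+\sqrt{\rho_0}}{s_0},\qquad L:=2C_1+\frac{4A\rho_0}{b(\eta)},
\]
and let $\phi$ solve $\phi'=L\bar\omega(\phi)$ with $\phi(\sqrt{\rho_0})=\eta$. By \eqref{osgood}, $\phi$ is positive, and hence strictly increasing, on the whole half-line $(-\infty,\sqrt{\rho_0}]$. There $\phi''=Lb(\phi)\phi'$ and $b(\phi)\ge b(\eta)$. For $\delta>0$, define
\[
\underline M(s,\rho):=\phi(\sqrt\rho-As)-\phi(-1)-\delta/\rho .
\]
With $\phi$ and its derivatives evaluated at $\sqrt\rho-As$, our choice of $L$ gives
\begin{align}
\underline M_s+\Delta\underline M&=\Big(\frac{Lb(\phi)}4-A\rho\Big)\frac{\phi'}\rho+\frac{11}4\rho^{-3/2}\phi'+\frac{4\delta}{\rho^3}\notag\\
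&>C_1\rho^{-3/2}\,b(\phi)\Big(\frac12\sqrt\rho\,\phi'+5\phi\Big)\ \ge\ C_1\rho^{-3/2}\,\omega\Big(\frac12\sqrt\rho\,\phi'+5\phi\Big).\label{sub}
\end{align}
The last inequality uses the monotonicity of $b$.

We claim that $M\ge\underline M$ on $[0,s_0]\times(0,\rho_0]$. This holds at $\rho=\rho_0$ by \eqref{lateral}. It holds at $s=s_0$ and for small $\rho$, because $\underline M\le0$ there. If the claim failed, $M-\underline M$ would have a negative minimum at a point with $s<s_0$ and $0<\rho<\rho_0$. At that point, $M_s+\Delta M\ge\underline M_s+\Delta\underline M$ and
\[
5M+\rho M_\rho\le5\underline M+\rho\underline M_\rho\le5\phi+\tfrac12\sqrt\rho\,\phi'.
\]
This is incompatible with \eqref{closed} and \eqref{sub}, so the claim holds. Letting $\delta\downarrow0$ and then $\rho\downarrow0$, we conclude that $M(0,0)\ge\phi(0)-\phi(-1)>0$.
\end{proof}

\section{The Main Result}\label{sec:main}
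We first transfer the regularity of $w$ to the primal variables.

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{ass} and \eqref{osgood} hold, and let $u$ be a limit solution that is strictly increasing in $x$. Then $u(\cdot,\cdot,i)\in C^{1,2}([0,T)\times(0,\infty))$ for each $i$, with $u_x>0>u_{xx}$, and $u$ solves \eqref{HJB}. The function $\pi^u$ in \eqref{pi} is continuous, and it is $1/2$-H\"older in $x$ uniformly on compact subsets of $[0,T)\times(0,\infty)$.
\end{lemma}

\begin{proof}
If $u(t,\cdot,i)$ had finite slope at zero, the left-hand side of \eqref{boundary} would be at most $C\delta\le C\omega(\delta)$, contradicting Assumption~\ref{ass}(iii). Hence Theorem~\ref{thm:limit}(d) applies. Every $x>0$ carries a positive supergradient of $u(t,\cdot,i)$, so $-w_y(t,\cdot)$ maps $(0,\infty)$ onto itself. In particular, $w(t,\cdot)$ is not affine. By concavity and \eqref{bounds}, $u$ is locally Lipschitz in $x$, uniformly in $t$. Thus $F$ has the continuity required in Theorem~\ref{thm:positive}, which yields $w_{yy}>0$ on $[0,T)\times(0,\infty)$.

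The inverse $H(t,\cdot)$ of $-w_y(t,\cdot)$ is then jointly continuous, and $H_x=-1/w_{yy}(t,H)$. It is the unique minimizer in $u(t,x,i)=\min_{y>0}\{w(t,y)+xy\}$. By the envelope theorem,
\[
u_t=w_t(t,H),\qquad u_x=H,\qquad u_{xx}=-1/w_{yy}(t,H).
\]
These identities turn \eqref{dual} into \eqref{HJB}. The last assertion follows from $\pi^u=\mu\sigma^{-2}Hw_{yy}(t,H)$.
\end{proof}

\begin{proposition}\label{prop:closed}
In the setting of Lemma~\ref{lem:smooth}, for every $(t,x,i)$ with $t<T$, the equation
\begin{equation}\label{loop}
dX_s=\pi^u(s,X_s,\epsilon_s)(\mu\,ds+\sigma\,dW_s),\qquad X_t=x,\quad\epsilon_t=i,
\end{equation}
coupled with the switching rule for $\epsilon$, has a pathwise unique strong solution that is strictly positive on $[t,T]$. The strategy $\pi^u(s,X_s,\epsilon_s)/X_s$ belongs to $\cA(t)$, and $u(t,x,i)\le\E[U(X_T,\epsilon_T)]$.
\end{proposition}

\begin{proof}
{\bf Step 1:} Solve \eqref{loop} locally. Under the equivalent measure $d\mathbb Q=Z_T\,d\P$, the equation has no drift. A driftless scalar equation whose coefficient is bounded, continuous, and uniformly $1/2$-H\"older in space has a pathwise unique strong solution, by the Yamada--Watanabe theorems \cite[Sections 5.2--5.4]{KS91}. We localize and solve between consecutive atoms of $\cN$. This gives a unique solution on $[t,\tau_\infty)$, where, for large $n$,
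\[
\tau_n:=\inf\{s\ge t:X_s\notin(1/n,n)\}\wedge(T-1/n),\qquad\tau_\infty:=\lim_n\tau_n .
\]
As a positive continuous $\mathbb Q$-local martingale on $[t,\tau_\infty)$, $X$ has a finite limit $X_{\tau_\infty}\ge0$ and finite quadratic variation. Applying \eqref{moment} to the stopped strategies shows that $\sup_{s<\tau_\infty}X_s^p$ is $\P$-integrable.

Let $V_s:=u(s,X_s,\epsilon_s)$. By It\^o's formula and \eqref{HJB}, $V_{\cdot\wedge\tau_n}$ is a bounded $\P$-martingale. By \eqref{bounds}, $\sup_{s<\tau_\infty}V_s^+$ is integrable. Consequently,
\begin{equation}\label{neg}
\E[V^-_{\tau\wedge\tau_n}]\le C\qquad\hbox{for all $n$ and all stopping times }\tau\ge t.
\end{equation}

{\bf Step 2:} Show that $X_{\tau_\infty}>0$. Let $\theta_1<\theta_2<\cdots$ be the switching times of $\epsilon$. Fix an integer $m>x$ and let $\rho_m:=\theta_m\wedge\inf\{s:X_s\ge m\}$, where a time that does not occur before $\tau_\infty$ is set to $\infty$. The compensation formula and \eqref{neg} give
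\begin{equation}\label{comp}
\E\int_t^{\rho_m\wedge\tau_n}\sum_{j\ne\epsilon_s}\lambda_{\epsilon_sj}(s,X_s)\,u^-(s,X_s,j)\,ds\le\sum_{k=1}^m\E[V^-_{\theta_k\wedge\tau_n}]\le mC .
\end{equation}
For $\delta\in(0,1]$, consider $D_s:=u(s,X_s+\delta,\epsilon_s)-V_s\ge0$. By It\^o's formula and \eqref{HJB} at the point $(s,X_s+\delta,\epsilon_s)$, the drift of $D$ is at most
\[
\sum_{j\ne\epsilon_s}\big(\lambda_{\epsilon_sj}(s,X_s)-\lambda_{\epsilon_sj}(s,X_s+\delta)\big)\big(u(s,X_s+\delta,j)-u(s,X_s+\delta,\epsilon_s)\big).
\]
Before $\rho_m$, the first factor is at most $C_m\omega(\delta)\lambda_{\epsilon_sj}(s,X_s)$ in absolute value, by Assumption~\ref{ass}(i). The second is at most $C_m+u^-(s,X_s,j)+V_s^-$ in absolute value, by \eqref{bounds} and monotonicity. Also $D_t\le C\delta\le C\omega(\delta)$. Thus \eqref{neg} and \eqref{comp} yield
\begin{equation}\label{D}
\E[D_{\rho_m\wedge\tau_n}]\le C_m\,\omega(\delta),
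\end{equation}
with $C_m$ independent of $n$ and $\delta$. On the event $E_{m,j}:=\{X_{\tau_\infty}=0,\ \epsilon_{\tau_\infty-}=j,\ \rho_m=\infty\}$, we have by \eqref{boundary}
\[
\liminf_nD_{\tau_n}\ge u(\tau_\infty,\delta,j)-\underline u(\tau_\infty,j)\ge c\big(U(\delta,j)-U(0+,j)\big)-C\omega(\delta).
\]
If $\P(E_{m,j})>0$, Fatou's lemma and \eqref{D} would give $U(\delta,j)-U(0+,j)\le C\omega(\delta)$ for all $\delta\in(0,1]$, contrary to Assumption~\ref{ass}(iii). The events $E_{m,j}$ cover $\{X_{\tau_\infty}=0\}$ up to a null set, so $X_{\tau_\infty}>0$ a.s.

{\bf Step 3:} Conclude. Almost every path of $X$ now stays in a compact subset of $(0,\infty)$, so $\tau_\infty=T$. Since $X$ has finite quadratic variation, $\pi^u/X$ is admissible. There is a.s.\ no switch at $T$, so $V_{\tau_n}\to U(X_T,\epsilon_T)$. The reverse Fatou lemma gives $u(t,x,i)=\lim_n\E[V_{\tau_n}]\le\E[U(X_T,\epsilon_T)]$.
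\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with a modulus $\omega$ that satisfies \eqref{osgood}. Then $v$ is continuous on $[0,T]\times(0,\infty)\times\cI$, and it is concave and nondecreasing in $x$. Suppose in addition that non-satiation \eqref{NS} holds, as it does in the cases of Lemma~\ref{lem:NS}. Then:
\begin{itemize}
\item[(i)] For each $i$, $v(\cdot,\cdot,i)\in C^{1,2}([0,T)\times(0,\infty))$ and $v_x>0>v_{xx}$. Moreover, $v$ solves \eqref{HJB}.
\item[(ii)] For every $(t,x,i)$ with $t<T$, equation \eqref{loop} with $u=v$ has a unique strictly positive strong solution $(X^*,\epsilon^*)$. The strategy
\begin{equation}\label{optimal}
\hat\zeta_s:=-\frac{\mu\,v_x(s,X^*_s,\epsilon^*_s)}{\sigma^2X^*_s\,v_{xx}(s,X^*_s,\epsilon^*_s)},\qquad s\in[t,T),
\end{equation}
is admissible and optimal, and every optimal strategy equals $\hat\zeta$ $ds\otimes d\P$-a.e.
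\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1:} Show that $v$ is a limit solution satisfying \eqref{dominate}. For $\delta\in(0,1]$, the utilities $U^\delta(x,i):=U(x,i)+\delta x^p$ satisfy Assumption~\ref{ass}. Take $K$ large enough to serve for all of them. Let $v^\delta$ be the value function for $(U^\delta,Q)$, and let $u^\delta$ be the limit solution given by Theorem~\ref{thm:limit}(b). By \eqref{bounds}, the concave function $u^\delta(t,\cdot,i)$ tends to infinity, so it is strictly increasing. Proposition~\ref{prop:closed} gives $u^\delta\le v^\delta$, and hence $u^\delta=v^\delta$.

By \eqref{moment}, $0\le v^\delta-v\le C\delta x^p$. Stability shows that $v$ is a limit solution for $(U,Q)$. Since $U\le U^\delta$, inequality \eqref{dominate} also passes to the limit and holds with $u=v$. The first assertion of the theorem now follows from Theorem~\ref{thm:limit}(a).

{\bf Step 2:} Prove regularity and optimality. A concave nondecreasing function that does not attain its supremum is strictly increasing. Under \eqref{NS}, we may therefore apply Lemma~\ref{lem:smooth} and Proposition~\ref{prop:closed} to $u=v$. This proves everything except the uniqueness of the optimal strategy.

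{\bf Step 3:} Prove uniqueness. Let $\zeta$ be optimal, with wealth $X$ and state $\epsilon$. For large $n$, let $\tau_n$ be the first time $s$ at which $X_s\notin(1/n,n)$, $\int_t^s\zeta_r^2\,dr\ge n$, or $s=T-1/n$. By \eqref{dominate}, It\^o's formula, and \eqref{HJB},
\[
v(t,x,i)\le\E[v(\tau_n,X_{\tau_n},\epsilon_{\tau_n})]=v(t,x,i)+\frac{\sigma^2}2\,\E\int_t^{\tau_n}v_{xx}(s,X_s,\epsilon_s)\big(X_s\zeta_s-\pi^v(s,X_s,\epsilon_s)\big)^2ds .
\]
As $v_{xx}<0$ and $\tau_n\uparrow T$, we get $X_s\zeta_s=\pi^v(s,X_s,\epsilon_s)$ a.e. Hence $(X,\epsilon)$ solves \eqref{loop}, and pathwise uniqueness finishes the proof.
\end{proof}

\begin{remark}
In the model of \cite{HIPV}, Merton's solution gives $v(t,x,2)=e^{\beta_{p_2}(T-t)}x^{p_2}/p_2$. (The exponential factor is misprinted there as $e^{-\xi(T-t)}$.) After the event, \eqref{optimal} thus equals $\mu/((1-p_2)\sigma^2)$. Theorem~\ref{thm:main} recovers \cite[Theorem 4.3]{HIPV} with this factor corrected, and adds uniqueness.
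\end{remark}

\subsection{Necessity of Osgood's Condition}
Differentiability can fail in the model of \cite{HIPV} when only the rate is changed.

\begin{theorem}\label{thm:sharp}
Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<\infty$. Let $d=2$, $U(x,i)=x^{p_i}/p_i$ with $0<p_2<p_1<1$, and $\lambda_{21}\equiv0$. For every $\lambda>0$ and $T_1\in[0,T)$, there are $x_0,B>0$ such that, with the rate
\begin{equation}\label{cusp}
\lambda_{12}(x)=\lambda+B\,\omega(|x-x_0|\wedge1),
\end{equation}
the function $v(t,\cdot,1)$ is not differentiable at $x_0$ for any $t\in[0,T_1]$.
\end{theorem}

\begin{proof}
The rate \eqref{cusp} satisfies Assumption~\ref{ass}(i) for large $\Lambda$, by subadditivity of $\omega$. By \eqref{moment}, there is $C_0$, independent of $x_0$ and $B$, with
\begin{equation}\label{apriori}
\min_jU(x,j)\le v(t,x,i)\le C_0(x^{p_1}+x^{p_2}),\qquad v(t,x,2)\le C_0x^{p_2}.
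\end{equation}

{\bf Step 1:} Show that the dual equation still holds. Approximate $\lambda_{12}$ uniformly by Lipschitz rates $\lambda^n_{12}$ with the same bounds. Their value functions $v^n$ are limit solutions, by Step 1 in the proof of Theorem~\ref{thm:main}. For a fixed strategy, the state processes under $\lambda^n_{12}$ and $\lambda_{12}$ differ with probability at most $T\|\lambda^n_{12}-\lambda_{12}\|_\infty$. H\"older's inequality and \eqref{moment} then give $v^n\to v$ locally uniformly, so $v$ is a limit solution. By concavity and \eqref{apriori}, it is strictly increasing with infinite slope at zero. Theorem~\ref{thm:limit}(d) shows that $w(t,\cdot):=v(t,\cdot,1)^*$ is a classical solution to \eqref{dual}, with
\[
F(t,x)=-\lambda_{12}(x)\Gamma(t,x),\qquad\Gamma(t,x):=v(t,x,1)-v(t,x,2).
\]

{\bf Step 2:} Choose $x_0$. Taking $\zeta=0$ gives $v(t,x_0,1)\ge c_0x_0^{p_1}$, where $c_0:=e^{-\lambda T}/p_1$. Let $x_0\ge1$ and
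\[
J=[y_1,y_2]:=\big[\tfrac14c_0x_0^{p_1-1},\ \tfrac12c_0x_0^{p_1-1}\big].
\]
For $t<T$, $y\in J$, and $x=-w_y(t,y)$, we have
\begin{equation}\label{maximizer}
v(t,x,1)-xy\ge v(t,x_0,1)-x_0y\ge\tfrac12c_0x_0^{p_1}.
\end{equation}
With $\theta:=x/x_0$, this and \eqref{apriori} give $C_0(\theta^{p_1}+\theta^{p_2})\ge c_0(\theta/4+1/2)$. Hence $\theta\in[1/L,L]$ for some $L\ge1$ independent of $x_0$ and $B$. By \eqref{maximizer}, $\Gamma(t,x)\ge\frac12c_0x_0^{p_1}-C_0(Lx_0)^{p_2}$. We fix $x_0$ so large that this bound is at least $1$.

From now on, $c$ and $C$ may depend on $x_0$ but not on $B$. By concavity and \eqref{apriori}, $\Gamma(t,\cdot)$ is $C$-Lipschitz on $[x_0/L,Lx_0]$. For $x$ as above, it follows that
\begin{equation}\label{absorb}
F(t,x_0)-F(t,x)\ge B\omega(|x-x_0|\wedge1)-C|x-x_0|\ge2b\,\omega(|x-x_0|),
\end{equation}
where $b:=cB-C$ can be made arbitrarily large.

{\bf Step 3:} Study the gap in Fenchel's inequality. The function
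\[
G(t,y):=w(t,y)+x_0y-v(t,x_0,1)\ge0
\]
is convex in $y$, and it vanishes exactly at the supergradients of $v(t,\cdot,1)$ at $x_0$. By \eqref{apriori}, these supergradients and $J$ lie in an interval $(0,\ell]$ independent of $t$ and $B$. Since $G_y=x_0-x$, convexity gives
\[
G\le\ell|G_y|\le\bar G:=\ell Lx_0\qquad\hbox{on }[0,T)\times J.
\]
Write $G=\Phi-m$, where
\[
\Phi(t,y):=w(t,y)+x_0y+\int_0^tF(s,x_0)\,ds,\qquad m(t):=v(t,x_0,1)+\int_0^tF(s,x_0)\,ds.
\]
By Theorem~\ref{thm:limit}(a), $m$ is continuous and nonincreasing. By \eqref{dual} and \eqref{absorb},
\begin{equation}\label{Phi}
\Phi_t+\xi y^2G_{yy}\ge b\,\omega(G/\ell)+b\,\omega(|G_y|)\qquad\hbox{on }[0,T)\times J.
\end{equation}

{\bf Step 4:} Show that $G$ vanishes on an interval. As \eqref{osgood} fails, we can define $\psi$ by $\psi=0$ on $(-\infty,0]$ and $\int_0^{\psi(s)}dr/\omega(r)=s$ for $s>0$. Then $\psi\in C^1(\R)$, $\psi'=\omega(\psi)$, and $\psi(\infty)=\infty$. Let $a:=\xi y_2^2$. For $y_*$ in the middle third of $J$, set
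\[
A(t):=\ell\,\psi\big(b(t-T_1)/\ell\big),\qquad\Psi(y):=\int_0^{|y-y_*|}\psi(br/a)\,dr .
\]
Then $A'=b\,\omega(A/\ell)$, $\Psi\in C^2$, and $a\Psi''=b\,\omega(|\Psi'|)$. Fix $T_2\in(T_1,T)$. Choose $B$ so large that $A(T_2)\ge\bar G$ and that $\Psi\ge\bar G$ at both ends of $J$, for every such $y_*$.

We claim that $G\le A+\Psi$ on $[0,T_2]\times J$. Otherwise, for small $\eta>0$, the function $G-A-\Psi-\eta(T_2-t)$ has a positive maximum at a point with $t<T_2$ and $y_1<y<y_2$. There $G>A$, $G_y=\Psi'$, and $G_{yy}\le\Psi''$. Comparing with later times and using that $m$ is nonincreasing, we also get $\Phi_t\le A'-\eta$. Hence
\[
\Phi_t+\xi y^2G_{yy}\le b\,\omega(A/\ell)+b\,\omega(|\Psi'|)-\eta,
\]
which contradicts \eqref{Phi}. The claim gives $G(t,y_*)=0$ for $t\le T_1$. So every point of the middle third of $J$ is a supergradient of $v(t,\cdot,1)$ at $x_0$.
\end{proof}

\begin{corollary}
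Let $\omega$ be a modulus. Conclusions (i) and (ii) of Theorem~\ref{thm:main} hold for all models satisfying \eqref{NS} and Assumption~\ref{ass} with this $\omega$ if and only if $\omega$ satisfies \eqref{osgood}.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, take $p_1<1/2$ in Theorem~\ref{thm:sharp}. Assumption~\ref{ass}(iii) holds because $\omega(x)\le\omega(1)\sqrt x$ for $x\le1$, and \eqref{NS} holds by Lemma~\ref{lem:NS}.
\end{proof}

\begin{remark}
Even for Lipschitz rates, the optimal pre-event proportion in the stock can be arbitrarily small, and so can lie below both Merton ratios $\mu/((1-p_i)\sigma^2)$. Indeed, fix $t\le T_1$ and consider the value functions $v^n$ from Step 1 in the proof of Theorem~\ref{thm:sharp}. If their proportions were bounded away from zero near $x_0$, uniformly in $n$, then the functions $v^n_x(t,\cdot,1)$ would be uniformly Lipschitz there. Their limit $v(t,\cdot,1)$ would then be differentiable at $x_0$.
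\end{remark}

\appendix
\section{Construction of a Solution to \eqref{dual}}\label{sec:app}
This appendix proves Theorem~\ref{thm:limit}. Assumption~\ref{ass}(i)--(ii) is in force throughout.

\subsection{The trading step}\label{subsec:step}
Let $g$ be continuous with $g(x)\le C(1+x^p)$. Then $g^*$ is convex and nonincreasing, and
\[
g(1)-y\le g^*(y)\le C(1+y^{-p/(1-p)}).
\]
Hence $\varphi(s,y):=\E[g^*(yZ_s)]$ is continuous for $s\ge0$, and is convex and nonincreasing in $y$. For $s>0$ it is smooth, with $\varphi_s=\xi y^2\varphi_{yy}\ge0$. By biconjugation, $(\cM_sg)^*=\varphi(s,\cdot)$.

The function $\cM_sg$ is concave and nondecreasing in $x$, and it is nondecreasing in $s$ and in $g$. Jensen's inequality and a direct computation give
\begin{equation}\label{M1}
\cM_sg\ge g,\qquad\cM_s(a+bx^p)=a+be^{\beta_ps}x^p\quad\hbox{for }a\in\R,\ b\ge0 .
\end{equation}
For an admissible wealth $X$ started at time $t$, a stopping time $\tau\ge t$, and a time $t'\le T$, we also have
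\begin{equation}\label{M2}
\E[g(X_{t'})\mid\cF_\tau]\le\cM_{t'-\tau}\,g(X_\tau)\qquad\hbox{on }\{\tau<t'\}.
\end{equation}
To see this, take conditional expectations in $g(X_{t'})\le g^*(yZ_{t'}/Z_\tau)+yX_{t'}Z_{t'}/Z_\tau$, use that $ZX$ is a supermartingale, and minimize over rational $y>0$.

\subsection{Compactness}
\begin{lemma}\label{lem:compact}
If $h_n\to0$ and $(U^n,Q^n)\to(U,Q)$, then a subsequence of $u^n:=u^{h_n}[U^n,Q^n]$ converges locally uniformly on $[0,T]\times(0,\infty)\times\cI$. Every such limit has the properties in Theorem~\ref{thm:limit}(a).
\end{lemma}

\begin{proof}
Write $h=h_n$. The matrix $I+hQ^n$ is stochastic, with diagonal entries at least $\frac12$. By \eqref{M1} and induction, $u^n$ satisfies \eqref{bounds} with $U^n$ in place of $U$. Fix $i$ and let $w^n(t,\cdot):=u^n(t,\cdot,i)^*$. Then $u^n$ and $w^n$ are locally bounded, and hence locally Lipschitz in space, uniformly in $n$ and $t$. The monotonicity of $\cM_s$ in $s$ and \eqref{M1} give
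\begin{equation}\label{lower}
u^n(s,x,i)\ge u^n(t,x,i)+h\sum_{s<t_k\le t}Q^nu^n(t_k,x,i),\qquad s\le t .
\end{equation}

For a bound in the opposite direction, we use the dual variables. Between grid times, $w^n_t+\xi y^2w^n_{yy}=0$. At a grid time,
\[
w^n(t_k-,y)-w^n(t_k,y)=g_k(\cdot,i)^*(y)-w^n(t_k,y)=:hJ^n_k(y).
\]
Let $y$ range over a compact subset of $(0,\infty)$, and let $x''$ maximize $g_k(x,i)-xy$ up to an error $h^2$. Comparison with $x=1$ gives $g_k(x'',i)-x''y\ge-C$. By the upper bound in \eqref{bounds}, $x''\le C$, and so $u^n(t_k,x'',j)\le C$ for all $j$. Now $g_k(x'',i)\ge-C$ is a convex combination of these numbers, with weight at least $\frac12$ on $j=i$. Hence $u^n(t_k,x'',i)\ge-C$, and therefore
\begin{equation}\label{jump}
J^n_k(y)\le Q^nu^n(t_k,x'',i)+h\le C .
\end{equation}
Test the equation for $w^n$ against a nonnegative mollifier in $y$ of small width $\delta$. Together with \eqref{jump} and the Lipschitz bound, this yields, locally uniformly in $y$,
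\[
w^n(s,y)\le w^n(t,y)+C\delta+C_\delta(t-s+h),\qquad s\le t.
\]
Now let $x$ range over a compact set, let $\eta\in(0,1)$, and let $y$ be $\eta$ plus a supergradient of $u^n(t,\cdot,i)$ at $x$. Then $y\in[\eta,C]$ and $w^n(t,y)+xy\le u^n(t,x,i)+\eta x$. It follows that
\[
u^n(s,x,i)\le w^n(s,y)+xy\le u^n(t,x,i)+\eta x+C_\eta\delta+C_{\eta,\delta}(t-s+h).
\]
By this and \eqref{lower}, the sequence $u^n$ is asymptotically equicontinuous on compact sets. The Arzel\`a--Ascoli argument gives a subsequence converging to a continuous limit. The remaining properties in Theorem~\ref{thm:limit}(a) pass to the limit, the last one through \eqref{lower}.
\end{proof}

\subsection{Comparison with the control problem}
\begin{proof}[Proof of Theorem~\ref{thm:limit}(b)]
Suppose first that $U$ is bounded below, so that $|u^h|\le C(1+x^p)$. Let $u$ be a limit of $u^h=u^h[U,Q]$ along a sequence $h\to0$. Put $s_k:=t_k\vee\tau$. By \eqref{M2}, on $\{\tau<t_k\}$,
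\[
\E[g_k(X_{t_k},\epsilon_{s_{k-1}})\mid\cF_{s_{k-1}}]\le u^h(s_{k-1},X_{s_{k-1}},\epsilon_{s_{k-1}}).
\]
Summing over $k$, we obtain $\E[U(X_T,\epsilon_T)-u^h(\tau,X_\tau,\epsilon_\tau)]\le\E[R^h]$, where
\[
R^h:=\sum_{t_k>\tau}\Big(u^h(t_k,X_{t_k},\epsilon_{t_k})-u^h(t_k,X_{t_k},\epsilon_{s_{k-1}})-h\,Qu^h(t_k,X_{t_k},\epsilon_{s_{k-1}})\Big).
\]
Almost every path of $X$ stays in a compact subset of $(0,\infty)$, and $\epsilon$ has finitely many jumps. Thus, almost surely,
\[
R^h\to\sum_{\tau<s\le T}\big(u(s,X_s,\epsilon_s)-u(s,X_s,\epsilon_{s-})\big)-\int_\tau^TQu(s,X_s,\epsilon_s)\,ds .
\]
If $\nu$ is the total number of atoms of $\cN$, then $|R^h|\le C(1+\nu)(1+\sup_sX_s^p)$. This bound is integrable by \eqref{moment} and H\"older's inequality. The limit of $R^h$ has mean zero by the compensation formula, so dominated convergence proves \eqref{dominate}.

In general, apply this to $U^m:=U(\cdot+1/m,\cdot)\ge U$, which is bounded below, to get limit solutions $u^m$. Choose $h_m\le1/m$ such that $u^{h_m}[U^m,Q]$ is within $1/m$ of $u^m$ on $[0,T]\times[1/m,m]\times\cI$. By Lemma~\ref{lem:compact}, a subsequence of $u^m$ converges locally uniformly to a limit solution $u$ for $(U,Q)$. Since $\log X_\tau$ is bounded, \eqref{dominate} passes to the limit.
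\end{proof}

\subsection{Behavior at zero wealth}
\begin{proof}[Proof of Theorem~\ref{thm:limit}(c)]
Let $u=\lim_nu^n$ as in Definition~\ref{def:limit}. We regard functions of $i$ as column vectors, and use the maximum norm and the induced matrix norm. By \eqref{M1},
\[
u^n(t,x)\ge\prod_{t_k>t}\big(I+h_nQ^n(t_k,x)\big)\,U^n(x),
\]
with the factors ordered by increasing $k$. The product is an Euler approximation of $P(t,x)$, so
\begin{equation}\label{notrade}
u(t,x)\ge P(t,x)U(x).
\end{equation}

Next, take $a\in\R^d$ with $a_j>U(0+,j)$ for all $j$, and take $\eta>0$. There is a constant $C'$ such that, for all large $n$ and all $t,x,j$,
\[
U^n(x,j)\le a_j+C'x^p,\qquad|Q^n(t,x)-Q(t,0)|\le\eta+C'x^p .
\]
Suppose that $u^n(t_k,x)\le a'+(\alpha+bx^p)\mathbf 1$, where $|a'|\le|a|$ and $b\ge0$. Then
\[
g_k(x)\le\big(I+h_nQ(t_k,0)\big)a'+\big(\alpha+h_n|a|\eta+(b+h_n|a|C')x^p\big)\mathbf 1 .
\]
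We apply \eqref{M1}, iterate, and let $n\to\infty$. This gives $u(t,x)\le P(t,0)a+(T|a|\eta+C''x^p)\mathbf 1$, with $C''$ independent of $(t,x)$. Since $\eta$ and $a$ were arbitrary and $P(\cdot,0)$ is continuous,
\begin{equation}\label{atzero}
\underline u(t,i)\le\sum_{j:\,P_{ij}(t,0)>0}P_{ij}(t,0)\,U(0+,j).
\end{equation}
If this sum is $-\infty$, then \eqref{boundary} is trivial. Otherwise $U(0+,j)$ is finite for all $j$ in the sum. These indices include $i$, and they are exactly those with $P_{ij}(t,\delta)>0$. Subtracting \eqref{atzero} from \eqref{notrade} gives
\[
u(t,\delta,i)-\underline u(t,i)\ge P_{ii}(t,\delta)\big(U(\delta,i)-U(0+,i)\big)-C|P(t,\delta)-P(t,0)| .
\]
Finally, $P_{ii}\ge e^{-d\Lambda T}$, and $|P(t,\delta)-P(t,0)|\le\int_t^T|Q(s,\delta)-Q(s,0)|\,ds\le C\omega(\delta)$.
\end{proof}

\subsection{Passage to the limit in the dual equation}
\begin{proof}[Proof of Theorem~\ref{thm:limit}(d)]
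Let $u=\lim_nu^n$, and keep the notation from the proof of Lemma~\ref{lem:compact}. Fix $i$ and a rectangle $\mathcal R=[0,T']\times[y_1,y_2]$ with $T'<T$ and $y_1>0$.

{\bf Step 1:} Confine the maximizers. As $a\downarrow0$, the slopes $(u(t,2a,i)-u(t,a,i))/a$ increase to infinity. They are continuous in $t$, so for some $a>0$ they exceed $y_2+2$ for all $t\le T'$. For large $n$, the corresponding slopes of $u^n$ exceed $y_2+1$. By concavity, for $(t,y)\in\mathcal R$ and $x\le a$,
\[
u^n(t,x,i)-xy\le w^n(t,y)-a.
\]
By \eqref{bounds}, the same inequality holds for all $x\ge a'$ if $a'$ is large enough. These statements also hold for $u$ and $w$. Hence all maximizers lie in $[a,a']$, and $w^n\to w$ uniformly on $\mathcal R$.

{\bf Step 2:} Identify the jumps. For $(t_k,y)\in\mathcal R$, let $x'$ maximize $u^n(t_k,x,i)-xy$. Evaluating $g_k(x,i)-xy$ at $x'$ and recalling \eqref{jump}, we get
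\begin{equation}\label{sandwich}
-C\le Q^nu^n(t_k,x',i)\le J^n_k(y)\le Q^nu^n(t_k,x'',i)+h_n\le C .
\end{equation}
It follows that $x''$ also maximizes $u^n(t_k,x,i)-xy$, up to an error $Ch_n$. In particular, $x''\in[a,a']$ for large $n$.

Suppose that $w(t,\cdot)$ is differentiable at $y$, which by convexity is true for a.e.\ $(t,y)$. Then $-w_y(t,y)$ is the only maximizer of $u(t,x,i)-xy$. If $k=k(n)$ is determined by $t\in[t_{k-1},t_k)$, both $x'$ and $x''$ converge to this maximizer. By \eqref{sandwich}, $J^n_k(y)\to F(t,-w_y(t,y))$ boundedly and almost everywhere. In the sense of distributions,
\[
w^n_t+\xi y^2w^n_{yy}+\sum_kh_nJ^n_k(y)\,\delta_{t_k}(dt)=0,
\]
where $\delta_{t_k}$ is the Dirac mass. Letting $n\to\infty$ shows that $w$ solves \eqref{dual} in distributions, with $f:=F(t,-w_y)$ locally bounded.

{\bf Step 3:} Prove regularity. In the variables $(T-t,\log y)$, the operator in \eqref{dual} is parabolic with constant coefficients. We use two interior estimates \cite[Chapters IV and VII]{L96}, which hold up to $t=0$ because this is the final time in the new variables.
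\begin{itemize}
\item If $f$ is locally bounded, then $w,w_y\in C^{\gamma/2,\gamma}_{\rm loc}$ for every $\gamma\in(0,1)$.
\item If $f\in C^{\gamma/2,\gamma}_{\rm loc}$ for some $\gamma\in(0,1)$, then $w\in C^{1+\gamma/2,2+\gamma}_{\rm loc}$.
\end{itemize}
The first estimate applies for every state $i$. Since $u$ is continuous and strictly increasing in $x$, the minimizers in $u(t,x,i)=\min_{y>0}\{w(t,y)+xy\}$ stay locally in a compact subset of $(0,\infty)$. Thus every $u(\cdot,\cdot,i)$ is locally $1/4$-H\"older in $t$, as well as locally Lipschitz in $x$. By Assumption~\ref{ass}(i) and \eqref{scaling}, $F\in C^{1/4,1/2}_{\rm loc}$.

Hence $f\in C^{\gamma/4,\gamma/2}_{\rm loc}$, and the second estimate gives $w\in C^{1,2}$. Then $w_y$ is locally Lipschitz in $y$ and locally $1/2$-H\"older in $t$, so $f\in C^{1/4,1/2}_{\rm loc}$. One more application of the second estimate gives the stated regularity. Finally, $w_y<0$ by Step 1.
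\end{proof}

\begin{thebibliography}{99}

\bibitem{BLS02} S. Benachour, Ph. Lauren\c cot, and D. Schmitt, Extinction and decay estimates for viscous Hamilton--Jacobi equations in $\R^N$, {\em Proc. Amer. Math. Soc.} 130 (2002), 1103--1111.

\bibitem{BG09} B. Bian and P. Guan, A microscopic convexity principle for nonlinear partial differential equations, {\em Invent. Math.} 177 (2009), 307--335.

\bibitem{BMZ11} B. Bian, S. Miao, and H. Zheng, Smooth value functions for a class of nonsmooth utility maximization problems, {\em SIAM J. Financial Math.} 2 (2011), 727--747.

\bibitem{B11} M. Busch, {\em Optimal Investment for a Large Investor in a Regime-Switching Model}, doctoral thesis, Technische Universit\"at Kaiserslautern, 2011.

\bibitem{CF85} L. A. Caffarelli and A. Friedman, Convexity of solutions of semilinear elliptic equations, {\em Duke Math. J.} 52 (1985), 431--456.

\bibitem{C16} R. Chetty et al., The association between income and life expectancy in the United States, 2001--2014, {\em JAMA} 315 (2016), 1750--1766.

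\bibitem{DS16} S. Decker and H. Schmitz, Health shocks and risk aversion, {\em J. Health Econ.} 50 (2016), 156--170.

\bibitem{DNS} C. Dehm, T. Nguyen, and M. Stadje, Non-concave expected utility optimization with uncertain time horizon, arXiv:2005.13831.

\bibitem{FGG15} S. Federico, P. Gassiat, and F. Gozzi, Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation, {\em Finance Stoch.} 19 (2015), 415--448.

\bibitem{G88} B. H. Gilding, The occurrence of interfaces in nonlinear diffusion-advection processes, {\em Arch. Rational Mech. Anal.} 100 (1988), 243--263.

\bibitem{HIPV} Y.-J. Huang, L. Ignat, T. A. Pirvu, and R. Vafadar, Optimal investment with switching preferences, arXiv:2607.22536, 2026.

\bibitem{JS12} K. Jane\v cek and M. S\^irbu, Optimal investment with high-watermark performance fee, {\em SIAM J. Control Optim.} 50 (2012), 790--819.

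\bibitem{J15} V. Julin, Generalized Harnack inequality for nonhomogeneous elliptic equations, {\em Arch. Ration. Mech. Anal.} 216 (2015), 673--702.

\bibitem{KS91} I. Karatzas and S. E. Shreve, {\em Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{K19} N. Kettlewell, Risk preference dynamics around life events, {\em J. Econ. Behav. Organ.} 162 (2019), 66--84.

\bibitem{LWZ22} H. Li, C. Wu, and C. Zhou, Time-varying risk aversion and dynamic portfolio allocation, {\em Oper. Res.} 70 (2022), doi:10.1287/opre.2020.2095.

\bibitem{L96} G. M. Lieberman, {\em Second Order Parabolic Differential Equations}, World Scientific, 1996.

\end{thebibliography}

\end{document}
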